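# SHARP LOWER BOUNDS FOR BOOTSTRAP AND OTHER ESTIMATES OF THE UNIFORM DEVIATION

Claude

*Autonomous unpublished manuscript*

Wellner (2001) bounded the uniform deviation $\Delta_n=E\|\mathbb P_n-P\|_{\mathcal F}$ by a multiple of its exchangeable bootstrap analogue. We determine how tight such a comparison can be made when the bootstrap is replaced by an arbitrary statistic, $P$ is fixed, and $n\to\infty$. For countable, uniformly bounded classes, half-sampling locates $\Delta_n$ within any factor above $2\kappa$ whenever $\limsup\Delta_n/\Delta_{2n}\le\kappa$. For the coordinate sets of $\{0,1\}^{\mathbb N}$ and each $\kappa\in[1,2]$, we show that no statistic achieves a factor below $2\kappa$ at all Glivenko-Cantelli laws satisfying this condition. For the same class, the optimal factor is 2 over the laws at which the Glivenko-Cantelli property fails, and 1 over the Donsker laws. It is 4 over the pregaussian laws with $\sqrt n\Delta_n$ bounded.

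*AMS subject classifications:* Primary: 62G09, 60F17; secondary 60E15, 62G15.

*Keywords and phrases:* bootstrap, confidence bands, Donsker theorem, Glivenko-Cantelli theorem, half-sampling, lower bounds, multiplier inequalities.

## 1 Introduction

Giné and Zinn (1990) showed that, under envelope and measurability conditions, Efron's bootstrap recognizes the Glivenko-Cantelli and Donsker properties. Praestgaard and Wellner (1993) proved the direct Donsker theorem for exchangeable weights. Wellner (2001) obtained the Glivenko-Cantelli converse from a lower multiplier inequality. For nonnegative exchangeable weights with sum $n$, and $\widehat{\mathbb P}_n^W=n^{-1}\sum_iW_{ni}\delta_{X_i}$, it gives

$$E\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}\ \ge\ \tfrac14E|W_{n1}-1|\,\Delta_n(P),\qquad \Delta_n(P)\equiv E\|\mathbb P_n-P\|_{\mathcal F}.\tag{1}$$

Thus the bootstrap carries information about $\Delta_n(P)$ even when no limit theorem holds.

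Fromont (2007) obtained (1) with $1/2$ in place of $1/4$. That constant is tight, an observation which Maillard and Saumard (2026) attribute to Arlot. Han and Wellner (2019) gave sharp upper multiplier inequalities, and Maillard and Saumard (2026) proved concentration of the conditional bootstrap mean. These results concern specified statistics. They leave open whether a combination of bootstraps, or some quite different procedure, could locate $\Delta_n(P)$ more closely.

Say that a sequence of statistics $T_n=T_n(X_1,\ldots,X_n)$ *has factor $\rho$* on a family $\mathcal P$ of laws if

$$\liminf_{n\to\infty}P^n\big(\Delta_n(P)\le T_n\le\rho\Delta_n(P)\big)>\tfrac12\qquad\text{for every }P\in\mathcal P.$$

No uniformity in $P$ is required, and $T_n$ may be tailored to both $\mathcal F$ and $\mathcal P$. Let $\rho^*(\mathcal P)$ be the infimum of the attainable factors, and put

$$\kappa(P)=\limsup_{n\to\infty}\Delta_n(P)/\Delta_{2n}(P)\in[1,2].$$

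We compute $\rho^*$ for the class $\mathcal C$ of coordinate sets $\{x:x_j=1\}$ in $\{0,1\}^{\mathbb N}$. For this class, $\Delta_n$ is the expected sup-norm error of the sample mean.

| Laws $P$ for which $\mathcal C$ is | $\rho^*$ | Theorem |
|---|---|---|
| not Glivenko-Cantelli | $2$ | 3.1 |
| Glivenko-Cantelli, with $\kappa(P)\le\kappa$, for a given $\kappa\in[1,2]$ | $2\kappa$ | 3.2 |
| Donsker | $1$ | 4.1 |
| pregaussian, with $\sup_n\sqrt n\Delta_n(P)<\infty$ | $4$ | 4.2 |

In each row, multiples of the half-sampling bootstrap approach the stated value, and do so for every countable, uniformly bounded class. These upper bounds are known in substance. The contribution here is the three nontrivial lower bounds. They imply that the Glivenko-Cantelli limit cannot in general be estimated consistently, and that valid confidence bands must sometimes be nearly four times too wide (Corollary 3.3).

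The half-sampling statistic averages the maximum discrepancy of Bartlett, Boucheron and Lugosi (2002). Tolstikhin, Zhivotovskiy and Blanchard (2015) proved two-sided bounds for it under sampling without replacement. The closest impossibility results that we know, those of Gastpar, Nachum, Shafer and Weinberger (2023), concern the risk of a learning algorithm at a given sample size.

Our proofs use two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). The matching is a form of the bounded indistinguishability of Bogdanov, Ishai, Viola and Williamson (2016). Assembling counterexamples from finite blocks is also standard; see Ledoux and Talagrand (1986). The new step, in Section 2, is to build indistinguishable classes of sets whose deviations are prescribed at every sample size. Sections 3 and 4 apply this construction.

## 2 Multiplier inequalities: classes that cannot be told apart

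Let $X_1,X_2,\ldots$ be i.i.d. $P$, and let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$. We exclude the trivial case in which every $f$ is a.s. constant, so $n\Delta_n\to\infty$. By Jensen's inequality, $\Delta_n$ is nonincreasing and $n\Delta_n$ is nondecreasing. This gives $1\le\kappa(P)\le2$.

We begin with the upper bound. For $n=2k$, let the weights be a uniformly random arrangement of $k$ twos and $k$ zeros, and set

$$H_{2k}=H_{2k+1}=2E_W\|\widehat{\mathbb P}_{2k}^W-\mathbb P_{2k}\|_{\mathcal F}.$$

This is the distance between the empirical measures of two halves of the sample, averaged over all splits.

**Lemma 2.1** *(Half-sampling). We have $\Delta_k\le EH_{2k}\le2\Delta_k$ and $H_n/EH_n\to_p1$. Consequently, for every $\eta>0$,*

$$P^n\big((1-\eta)\Delta_n\le H_n\le(2\kappa(P)+\eta)\Delta_n\big)\to1.$$

**Proof** Write $EH_{2k}=E\|\mathbb P_k-\mathbb P_k'\|_{\mathcal F}$, with $\mathbb P_k'$ an independent copy. Jensen's inequality and the triangle inequality give the first assertion.

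For the second we use the self-bounding argument for Rademacher averages; see Boucheron, Lugosi and Massart (2013). Let

$$A=E_\epsilon\Big\|\sum_{j=1}^k\epsilon_j(\delta_{X_{2j-1}}-\delta_{X_{2j}})\Big\|_{\mathcal F},$$

and define $A_j$ by omitting the $j$th term. Then $0\le A-A_j\le1$, and the triangle inequality gives $(k-1)A\le\sum_jA_j$. By the Efron-Stein inequality, $\operatorname{Var}A\le\sum_jE(A-A_j)^2\le EA$. Since $kH_{2k}$ is the average of $A$ over permutations of the sample,

$$\operatorname{Var}(H_{2k})/(EH_{2k})^2\le1/(k\Delta_k)\to0.$$

Finally, for $k=\lfloor n/2\rfloor$ we have $\Delta_n\le\Delta_k\le(\kappa(P)+o(1))\Delta_{2k}$ and $\Delta_{2k}\le n\Delta_n/(2k)$. ∎

For the lower bounds we work first on a finite set $V$, the disjoint union of *strata* $V_1,\ldots,V_J$ with $N$ points each. A *base* is a union of strata, possibly empty. For a base $S$ and integers $a,b\ge0$, define the *ball*

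$$B(S;a,b)=\{C\subset V:\ |C\setminus S|\le a,\ |S\setminus C|\le b\}.$$

For $1\le d\le N$, a *$d$-frame* is a set with exactly $d$ points in each stratum. A class *shatters* $R$ if every subset of $R$ is the trace $C\cap R$ of one of its members.

**Lemma 2.2** *(Matching traces). Let $\mathcal A_0\subset\mathcal A_1$ be unions of balls, and suppose that $\mathcal A_0$ shatters every $d$-frame. There are probability measures $\mu_0,\mu_1$, with supports exactly $\mathcal A_0,\mathcal A_1$, such that for every $d$-frame $R$ the trace $C\cap R$ has the same law under both.*

**Proof** Call $(|C\cap V_j|)_{j\le J}$ the *type* of $C$. Membership in a ball depends only on the type. Let $U_x$ be the uniform law on the sets of type $x$, and fix a frame $R$. Under $U_x$, the type of $C\cap R$ has a law $p_x$ on $I=\{0,\ldots,d\}^J$ which does not depend on $R$. Given its type, the trace is uniformly distributed. It therefore suffices to match mixtures of the $p_x$.

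We claim that the $p_x$, for $x$ a type occurring in $\mathcal A_0$, span $\mathbb R^I$. Take a ball $B=B(S;a,b)\subset\mathcal A_0$, and let $I_B$ be the set of types of its traces on $R$. Put

$$r(y)=\sum_{V_j\not\subset S}y_j+\sum_{V_j\subset S}(d-y_j).$$

Given $y\in I_B$, choose a trace $A$ of type $y$. The set $A\cup(S\setminus R)$ belongs to $B$; let $x$ be its type. Then $p_x$ is supported on $I_B$, and $p_x(y)>0$.

A set of type $x$ contains exactly $y_j$ points of each stratum $V_j\not\subset S$, and misses exactly $d-y_j$ points of each $V_j\subset S$. Hence every $y'\ne y$ with $p_x(y')>0$ satisfies $r(y')<r(y)$. By induction on $r(y)$, the span contains the point mass at each $y\in I_B$. By shattering, the sets $I_B$ cover $I$. This proves the claim.

Let $\lambda$ be the uniform law on $\mathcal A_1$, which is a mixture of the $U_x$. By the claim, the law of the trace type under $\lambda$ can be written as $\sum_xc_xp_x$, summed over the types in $\mathcal A_0$. The $c_x$ are real and add up to 1. Choose $M>\max_x|c_x|$. The positive measures

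$$\sum_x(M+c_x)U_x\qquad\text{and}\qquad\lambda+M\sum_xU_x$$

have equal masses, equal trace measures, and the required supports. Normalize them. ∎

Next we compute deviations. Adjoin a point $*$ to $V$. For $0<\varepsilon\le1$, let $Q$ spread mass $\varepsilon$ uniformly over $V$ and put the rest at $*$. We call this probability space a *block*, and write $\mathbb Q_k$ for its empirical measures. To $B=B(S;a,b)$ attach the *profile*

$$\psi_B(t)=\max\big\{\min(Q(V\setminus S),a/t),\ \min(Q(S),b/t)\big\},\qquad t>0.$$

The profile of a union of balls is the maximum of their profiles. It does not depend on $N$.

**Lemma 2.3** *(Deviation of a union of balls). Fix $J$, $\varepsilon$ and $h$. For all sufficiently large $N$, every union $\mathcal A$ of balls with $a,b\le h$ and profile $\psi$ satisfies*

$$E\big|\,\|\mathbb Q_k-Q\|_{\mathcal A}-\psi(k)\big|\le2\sqrt{\varepsilon J/k}\qquad\text{for all }k\ge1.$$

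**Proof** Write $Z=\|\mathbb Q_k-Q\|_{\mathcal A}$ and $\Gamma=\sum_j|(\mathbb Q_k-Q)(V_j)|$. Then $E\Gamma\le\sqrt{\varepsilon J/k}$. Since $\psi(k)\le h/k$,

$$|Z-\psi(k)|\le\Gamma+2h\max_{v\in V}|(\mathbb Q_k-Q)\{v\}|+h/k.$$

The fourth central moment of a Binomial$(k,q)$ variable is at most $kq+3k^2q^2$. Summing over $v$ bounds the expected maximum by $k^{-1/2}(1/k+3/N)^{1/4}$. The assertion follows whenever $k,N\ge k_0$, for some $k_0=k_0(J,\varepsilon,h)$.

Now let $k<k_0$. With probability at least $1-k^2/N$, no point of $V$ is drawn twice. On that event, the largest and smallest values of $\mathbb Q_k(C)$ over $B(S;a,b)$ are

$$\mathbb Q_k(S)+\min\{\mathbb Q_k(V\setminus S),a/k\}\qquad\text{and}\qquad(\mathbb Q_k(S)-b/k)_+.$$

Also $|Q(C)-Q(S)|\le h/N$, so $|Z-\psi(k)|\le\Gamma+h/N$ there. Both $Z$ and $\psi(k)$ lie in $[0,1]$. It suffices to take $N$ so large that $(h+k_0^2)/N\le\sqrt{\varepsilon J/k_0}$. ∎

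Splitting a sample of size $m$ into parts of sizes $u$ and $m-u$ produces a statistic whose mean lies between $\Delta_m$ and $\Delta_u+\Delta_{m-u}$. This limits how much deviation can be hidden. Condition (3) below is the corresponding restriction on a profile, and it turns out to suffice for Lemma 2.2.

Let $D:[0,\infty)\to(0,1]$ be nonincreasing, with $D(0)=1$ and $tD(t)$ nondecreasing. Given an integer $h$, let $\mathcal A(D)$ be the union of all balls with $a,b\le h$ and $\psi_B\le\varepsilon(D+1/J)$ on $(0,\infty)$. This class increases with $D$.

**Lemma 2.4** *(Prescribed profiles). The profile $\psi$ of $\mathcal A(D)$ satisfies*

$$\min\{\varepsilon D(t),h/t\}-1/t\ \le\ \psi(t)\ \le\ \min\{\varepsilon,\ \varepsilon D(t)+\varepsilon/J,\ h/t\}.\tag{2}$$

*Put $m=Jd/\varepsilon$. If $h\ge Jd$ and*

$$D(u)+D(m-u)\ge1\qquad\text{for }0\le u\le m,\tag{3}$$

*then $\mathcal A(D)$ shatters every $d$-frame.*

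**Proof** The upper bound in (2) is immediate. The assumptions on $D$ give

$$D(u)\min(1,u/t)\le D(t)\qquad(u\ge0,\ t>0).\tag{4}$$

For the lower bound at a point $u>0$, let $V\setminus S$ consist of $\lceil JD(u)\rceil$ strata, and take $a=\min\{h,\lfloor\varepsilon uD(u)\rfloor\}$ and $b=0$. By (4), this ball is one of those defining $\mathcal A(D)$. Its profile at $u$ is $a/u$, which proves (2).

Let $A$ be a subset of a frame $R$, with $|A|=pJd$, and put $s=\lceil J(1-D(pm))\rceil$. By (3),

$$1-s/J\le D(pm),\qquad s/J\le D((1-p)m)+1/J.$$

Let $S$ consist of $s$ strata in which $A$ has the most points. Comparing with the average over all strata gives

$$\begin{aligned}
a&\equiv|A\setminus S|\le(J-s)pd=Q(V\setminus S)\,pm,\\
b&\equiv|(S\cap R)\setminus A|\le s(1-p)d=Q(S)(1-p)m.
\end{aligned}$$

By (4), $\min\{Q(V\setminus S),a/t\}\le\varepsilon D(t)$ and $\min\{Q(S),b/t\}\le\varepsilon(D(t)+1/J)$. Moreover $a,b\le Jd\le h$. Hence $B(S;a,b)\subset\mathcal A(D)$. This ball contains $A\cup(S\setminus R)$, whose trace is $A$. ∎

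We now pass to the fixed class $\mathcal C$. Suppose that for each $l\ge1$ we have a block and classes $\mathcal A_{l,0}\subset\mathcal A_{l,1}$ satisfying the hypotheses of Lemma 2.2 with $d=d_l$. Let $\mu_{l,0},\mu_{l,1}$ be the resulting measures. Choose $K_l$ so that $K_l$ independent draws from either measure exhaust its support with probability at least $1-2^{-l}$.

Given $\theta\in\{0,1\}^{\mathbb N}$, draw lists $(C_{l,1},\ldots,C_{l,K_l})$, independently over $l$, from $\mu_{l,\theta_l}^{K_l}$ conditioned on exhausting $\mathcal A_{l,\theta_l}$. Let $Y=(Y^1,Y^2,\ldots)$ be independent of the lists, with independent coordinates drawn from the blocks. Define $P$ to be the law, given the lists, of

$$X=\big(1\{Y^l\in C_{l,i}\}\big)_{l\ge1,\ i\le K_l}\in\{0,1\}^{\mathbb N}.$$

Independent copies $Y_1,\ldots,Y_n$ of $Y$ yield a sample from $P$. Let $M_\theta^n$ be the average of $P^n$ over the lists.

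Write $Z_{l,n}$ for the uniform deviation of the empirical measure of $Y_1^l,\ldots,Y_n^l$ over $\mathcal A_{l,\theta_l}$. Let $\beta_l(n)$ be the probability that some stratum receives more than $d_l$ of these points.

**Lemma 2.5** *(From blocks to laws). For every realization of the lists, $\|\mathbb P_n-P\|_{\mathcal C}=\sup_lZ_{l,n}$. In particular, $\Delta_n(P)$ depends only on $\theta$. Moreover,*

$$d_{TV}(M_\theta^n,M_{\theta'}^n)\le\sum_{l:\,\theta_l\ne\theta'_l}\big(2^{1-l}+\beta_l(n)\big).\tag{5}$$

**Proof** The first assertion holds because each list exhausts its class. The measure $M_\theta^n$ is a product over $l$, so for (5) we may treat one block. Removing the conditioning on the list costs at most $2^{-l}$ for each value of $\theta_l$.

Now condition on $Y_1^l,\ldots,Y_n^l$. Outside an event of probability $\beta_l(n)$, those different from $*$ lie in a $d_l$-frame. The observed bits are then functions of $K_l$ independent traces on that frame. By Lemma 2.2, their law does not depend on $\theta_l$. ∎

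The following special case will be used twice. Choose $\gamma\in[2,4]$, numbers $\alpha_l,\varepsilon_l\in(0,1]$, and integers $J_l\ge2$, $d_l\ge1$ such that

$$2^{1+\alpha_l}\ge\gamma,\qquad J_l\to\infty,\qquad J_l^3/d_l\to0,\qquad\sigma\equiv\sum_l\sqrt{\varepsilon_lJ_l}<\infty.\tag{6}$$

Set

$$m_l=J_ld_l/\varepsilon_l,\quad n_l=\lfloor(1-1/J_l)m_l\rfloor,\quad\Lambda_l=\gamma^{1/\alpha_l},\quad h_l=\lceil\Lambda_lJ_ld_l\rceil,$$

$$D_{l,0}(t)=\min\{1,\gamma^{-1}(m_l/t)^{\alpha_l}\},\qquad D_{l,1}(t)=\min\{1,(m_l/t)^{\alpha_l}\}.$$

By convexity, $p^{-\alpha}+(1-p)^{-\alpha}\ge2^{1+\alpha}$, so $D_{l,0}$ satisfies (3). We may therefore take $\mathcal A_{l,i}=\mathcal A(D_{l,i})$, with $N_l\ge d_l$ large enough for Lemma 2.3. Denote the profiles by $\psi_{l,i}$, and put $\Psi_\theta=\sup_l\psi_{l,\theta_l}$. Let $\mathcal P_0$ be the family of all resulting laws $P$, as $\theta$ and the lists vary.

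**Lemma 2.6** *(Lower bound for arbitrary statistics). Assume (6).*

*(a) For every $\theta$, every realization of the lists, and every $k$,*

$$E\big|\,\|\mathbb P_k-P\|_{\mathcal C}-\Psi_\theta(k)\big|\le2\sigma/\sqrt k.$$

*(b) If the $\theta_l$ are independent fair bits, the total variation distance between the laws of $(X_1,\ldots,X_{n_l})$ given $\theta_l=0$ and given $\theta_l=1$ tends to 0.*

*(c) Suppose there are constants $s_l$ such that, for all large $l$ and all $\theta$, we have $\Delta_{n_l}(P)>s_l$ when $\theta_l=1$, and $\rho\Delta_{n_l}(P)\le s_l$ when $\theta_l=0$. Then no sequence of statistics has factor $\rho$ on $\mathcal P_0$.*

**Proof** For (a), sum the bounds of Lemma 2.3 over the blocks.

At sample size $n_l$, the count in a stratum of block $l$ has mean at most $d_l-d_l/J_l$ and variance at most $d_l$. Chebyshev's inequality gives $\beta_l(n_l)\le J_l^3/d_l$. Averaging (5) over the other bits proves (b).

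For (c), let $e_l=P^{n_l}(\Delta_{n_l}\le T_{n_l}\le\rho\Delta_{n_l})$, regarded as a function of the fair bits and the lists. On the event in this probability, the test $1\{T_{n_l}>s_l\}$ recovers $\theta_l$ when $l$ is large. Thus (b) gives $\limsup Ee_l\le1/2$. By Fatou's lemma, $\liminf e_l\le1/2$ for some realization. Since $n_l\to\infty$, this proves (c). ∎

## 3 Glivenko-Cantelli theorems: the optimal factors

From now on the indexing class is $\mathcal C$. It is $P$-Glivenko-Cantelli exactly when $\Delta_\infty(P)\equiv\lim_n\Delta_n(P)$ vanishes. Theorem 3.3 of Wellner (2001) shows that this property is reflected in the limit of the exchangeable bootstrap. Our first theorem shows how much can be learned about the value of $\Delta_\infty(P)$ when it is positive. Its category argument is of the kind used by Dembo and Peres (1994).

**Theorem 3.1** *(Failure of the Glivenko-Cantelli property). We have*

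$$\rho^*\{P:\Delta_\infty(P)>0\}=2.$$

*In particular, no estimator of $\Delta_\infty(P)$ is consistent at every $P$.*

**Proof** On this family $\kappa(P)=1$, so Lemma 2.1 gives the upper bound.

For the lower bound, apply Lemma 2.5 with $\varepsilon_l=1$, $J_l=2$, $d_l=l$ and $N_l=l^2$. Let $\mathcal A_{l,0}=B(V_1;l,l)$, which shatters every $l$-frame. Let $\mathcal A_{l,1}=B(\emptyset;2N_l,0)$, the class of all subsets of $V$.

If $\theta_l=1$, the set of sampled points shows that $Z_{l,n}\ge1-n/(2l^2)$. Thus $\Delta_n(P)=1$ for all $n$ when $\theta$ contains infinitely many ones.

If $\theta_l=0$, every set in the class has probability within $1/(2l)$ of $1/2$. Hence $Z_{l,n}\le1/2+1/(2l)$. For $l\ge n$, the union of $V_1$ with the sampled points gives $Z_{l,n}\ge1/2-1/(2l)$. Also $EZ_{l,n}\to0$ for each fixed $l$, because the block is finite. Thus $\Delta_n(P)\to1/2$ when $\theta$ is eventually zero. In both cases $\Delta_\infty(P)>0$.

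Suppose that $T_n$ has factor $\rho<2$. Choose $s\in(\rho/2,1)$ and put $u_n(\theta)=M_\theta^n(T_n>s)$. Fatou's lemma, applied to the lists, gives

$$\begin{aligned}
\liminf_nu_n(\theta)&>1/2&&\text{if $\theta$ contains infinitely many ones},\\
\limsup_nu_n(\theta)&<1/2&&\text{if $\theta$ is eventually zero}.
\end{aligned}$$

Since $\beta_l(n)=0$ for $l\ge n$, inequality (5) makes each $u_n$ continuous on $\{0,1\}^{\mathbb N}$. By the second line, the open sets $\bigcup_{n\ge j}\{u_n<1/2\}$ are dense. The sequences with infinitely many ones form a dense $G_\delta$. Baire's theorem provides such a sequence with $u_n(\theta)<1/2$ infinitely often, contradicting the first line.

Finally, a consistent estimator of $\Delta_\infty$, multiplied by $5/4$, would have factor $3/2$ on this family. ∎

When the Glivenko-Cantelli property holds, the optimal factor depends on how abruptly the deviation is allowed to fall.

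**Theorem 3.2** *(Glivenko-Cantelli laws). For every $\kappa\in[1,2]$,*

$$\rho^*\{P:\Delta_\infty(P)=0,\ \kappa(P)\le\kappa\}=2\kappa.$$

**Proof** Lemma 2.1 gives the upper bound. For the lower bound we make $\Delta_n$ descend through a sequence of plateaus, with $\theta_l$ determining when the $l$th descent occurs. In Lemma 2.6 take

$$\gamma=2\kappa,\qquad\alpha_l=\max\{\log_2\kappa,1/l\},\qquad\varepsilon_l=\gamma^{-l},\qquad J_l=l+1.$$

Put $t_l=m_l/\Lambda_l$. Choose $d_l\ge J_l^4$ successively, so large that

$$t_l\ge l/\varepsilon_l^2\qquad\text{and}\qquad t_l\ge h_i/\varepsilon_{l+1}\quad\text{for all }i<l.\tag{7}$$

Then (6) holds. Since $h_l\ge\varepsilon_l\Lambda_lm_l$, we also have $t_{l+1}>\Lambda_lm_l$. Define

$$\varphi(t)=\max\{\varepsilon_lD_{l,\theta_l}(t),\ \varepsilon_{l+1}\},\qquad t_l\le t\le t_{l+1}.$$

For either value of $\theta_l$, the function $D_{l,\theta_l}$ equals 1 on $[0,t_l]$ and is at most $1/\gamma$ on $[\Lambda_lm_l,\infty)$. Hence the definitions agree at the endpoints, and $\varphi$ is continuous.

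We claim that

$$\varphi(k)-1/k\le\Psi_\theta(k)\le\varphi(k)+\varepsilon_l/J_l\qquad(t_l\le k\le t_{l+1}).\tag{8}$$

For the upper bound, use (2). A block $i<l$ contributes at most $h_i/k\le\varepsilon_{l+1}$. A block $i>l$ contributes at most $\varepsilon_i\le\varepsilon_{l+1}$. Block $l$ contributes at most $\varepsilon_lD_{l,\theta_l}(k)+\varepsilon_l/J_l$.

For the lower bound, block $l+1$ contributes at least $\varepsilon_{l+1}-1/k$. This suffices if $k>\Lambda_lm_l$. Otherwise $h_l/k\ge\varepsilon_l$, so block $l$ also contributes at least $\varepsilon_lD_{l,\theta_l}(k)-1/k$. This proves (8).

On the same interval, $\varphi(k)\ge\varepsilon_l/4$ and $k^{-1/2}\le\varepsilon_l/\sqrt l$ by (7). Lemma 2.6(a) now gives

$$E\left|\frac{\|\mathbb P_k-P\|_{\mathcal C}}{\varphi(k)}-1\right|\le\frac4{J_l}+\frac{4+8\sigma}{\sqrt l}.\tag{9}$$

Thus $\Delta_k(P)/\varphi(k)\to1$ uniformly in $\theta$. In particular, $\Delta_k(P)\to0$ and $\sqrt k\Delta_k(P)\to\infty$.

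Since the $\alpha_l$ are nonincreasing, $t^{\alpha_l}\varphi(t)$ is nondecreasing on $[t_l,\infty)$. Hence $\kappa(P)\le\lim_l2^{\alpha_l}=\kappa$, and $\mathcal P_0$ lies in the required family.

Finally, $n_l/m_l\to1$, and $t_l\le n_l\le m_l$ for large $l$. So $\varphi(n_l)/\varepsilon_l$ equals 1 when $\theta_l=1$, and $1/\gamma+o(1)$ when $\theta_l=0$. Given $\rho<\gamma$, Lemma 2.6(c) applies with $s_l=s\varepsilon_l$ for any $s\in(\rho/\gamma,1)$. ∎

The same construction limits the width of confidence bands centered at $\mathbb P_n$. Let $\mathcal Q$ be the family of laws with $\Delta_n\to0$ and $\sqrt n\Delta_n\to\infty$.

**Corollary 3.3** *(Confidence bands). Let $0<q\le1$, and suppose that*

$$\liminf_nP^n(\|\mathbb P_n-P\|_{\mathcal C}\le T_n)\ge q\qquad\text{for every }P\in\mathcal Q.$$

*Then for each $\rho\in[1,4)$ there is a $P\in\mathcal Q$ with*

$$\limsup_nP^n\big(T_n>\rho\|\mathbb P_n-P\|_{\mathcal C}\big)\ge q.$$

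*On the other hand, for every $\eta>0$ and $P\in\mathcal Q$, the radius $(1+\eta)H_n$ lies between $\|\mathbb P_n-P\|_{\mathcal C}$ and $(4+5\eta)\|\mathbb P_n-P\|_{\mathcal C}$ with probability tending to 1.*

**Proof** The Efron-Stein inequality gives $\operatorname{Var}\|\mathbb P_n-P\|_{\mathcal C}\le1/n$, so the last assertion follows from Lemma 2.1.

For the first, use the preceding construction with $\kappa=2$ and fair bits. Set $g_l=P^{n_l}(T_{n_l}>s_l)$. By (9) and the coverage assumption, $\theta_l(q-g_l)_+\to0$ for every realization. Bounded convergence and Lemma 2.6(b) give

$$\liminf_lE(g_l\mid\theta_l=0)=\liminf_lE(g_l\mid\theta_l=1)\ge q.$$

Put $g=\limsup_l(1-\theta_l)g_l$. Since $(1-\theta_l)(g_l-g)_+\to0$, we obtain $\liminf_lE(g\mid\theta_l=0)\ge q$. The variables $1-2\theta_l$ are orthonormal, so Bessel's inequality gives

$$E(g\mid\theta_l=0)-Eg=E\{g(1-2\theta_l)\}\to0.$$

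Thus $Eg\ge q$, and $g\ge q$ for some realization. For that $P$, (9) shows that $P^{n_l}(\rho\|\mathbb P_{n_l}-P\|_{\mathcal C}\le s_l)\to1$ along the indices with $\theta_l=0$. The conclusion follows. ∎

## 4 Donsker theorems: from factor 1 to factor 4

Let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and let $\mathbb G_P$ be the centered Gaussian process with the same covariance. The class $\mathcal C$ is $P$-pregaussian if $\mathbb G_P$ has a tight version in $l^\infty(\mathcal C)$. It is $P$-Donsker if, in addition, $\mathbb G_n\Rightarrow\mathbb G_P$. For comparison we record a standard consequence of the Donsker property.

**Theorem 4.1** *(Donsker laws). If $\mathcal C$ is $P$-Donsker, then $H_n/(2\Delta_n(P))\to_p1$. Hence $\rho^*=1$ on the family of such laws.*

**Proof** For a Donsker class, $\sup_nP(\|\mathbb G_n\|>x)=o(x^{-2})$ as $x\to\infty$ (Van der Vaart and Wellner (1996), Lemma 2.3.9). By uniform integrability,

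$$\sqrt n\Delta_n\to E\|\mathbb G_P\|_{\mathcal C},\qquad\sqrt k\,EH_{2k}=E\|\mathbb G_k-\mathbb G'_k\|_{\mathcal C}\to\sqrt2\,E\|\mathbb G_P\|_{\mathcal C}.$$

Apply Lemma 2.1. The same proof works for any countable, uniformly bounded class. ∎

One might expect some of this accuracy to remain when the Gaussian process is tight and the rate is still $n^{-1/2}$. In fact the optimal factor is then already as large as it is over all laws.

**Theorem 4.2** *(Pregaussian laws with the parametric rate). We have*

$$\rho^*\Big\{P:\ \mathcal C\text{ is $P$-pregaussian and }\sup_nE\|\mathbb G_n\|_{\mathcal C}<\infty\Big\}=4.$$

**Proof** The upper bound follows from Lemma 2.1 and $\kappa(P)\le2$. Fix $\rho<4$ and an integer $L\ge2$. In Lemma 2.6 take

$$\gamma=4,\qquad\alpha_l=1,\qquad J_l=L^l,\qquad d_l=J_l^4,\qquad\varepsilon_l=J_l^{-5}.$$

Then (6) holds with $\sigma=1/(L^2-1)$. Also $m_l=L^{10l}$, $\varepsilon_l=m_l^{-1/2}$ and $h_l=4m_l^{1/2}$. By (2),

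$$\sqrt k\,\psi_{l,\theta_l}(k)\le\min\big\{\sqrt{k/m_l},\ 4\sqrt{m_l/k}\big\}\le2.\tag{10}$$

Lemma 2.6(a) gives $E\|\mathbb G_k\|_{\mathcal C}\le2+2\sigma$ for all $k$ and all $P\in\mathcal P_0$.

To verify pregaussianity, let $G_l$ be the maximum of $|\mathbb G_P|$ over the finitely many coordinates belonging to block $l$. The finite-dimensional central limit theorem, Lemma 2.3 and (10) yield

$$EG_l\le\liminf_{k\to\infty}\sqrt k\,EZ_{l,k}\le2\sqrt{\varepsilon_lJ_l}.$$

These bounds are summable, so $G_l\to0$ almost surely. Thus $\mathbb G_P$ takes its values in the separable closed subspace $c_0$, and its law is tight. Hence $\mathcal P_0$ lies in the required family.

Now take $k=n_l$, and recall that $n_l/m_l\to1$. By (10), every block $i\ne l$ contributes at most $4L^{-5}\sqrt{m_l/n_l}$ to $\sqrt k\,\Psi_\theta(k)$. This is below $1/4$ for large $l$. By (2), block $l$ contributes $1+o(1)$ if $\theta_l=1$, and $1/4+o(1)$ if $\theta_l=0$. Consequently, uniformly in the other bits,

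$$\begin{aligned}
\sqrt{n_l}\,\Delta_{n_l}(P)&\ge1-2\sigma-o(1)&&\text{if }\theta_l=1,\\
\sqrt{n_l}\,\Delta_{n_l}(P)&\le\tfrac14+2\sigma+o(1)&&\text{if }\theta_l=0.
\end{aligned}$$

Choose $L$ so large that $\rho(1/4+2\sigma)<1-2\sigma$, and choose $s$ strictly between these two numbers. Lemma 2.6(c), with $s_l=s/\sqrt{n_l}$, completes the proof. ∎

The lower bounds concern the class $\mathcal C$, and therefore give the exact worst case over countable, uniformly bounded classes. A particular class may allow a smaller factor. The failures that we exhibit occur at one fixed law along an infinite sequence of sample sizes, and we have not determined how dense that sequence can be.
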